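# Attention Sinks in Multi-Head Softmax Attention: An Exact Criterion for Necessity

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax attention head with nothing to write tends to park its attention on the first token, forming an *attention sink*. Ran-Milo (2026) proved that, on a trigger-conditional averaging task, a single head has no alternative. Real layers have many heads, and their outputs can cancel. Does cancellation make sinks avoidable?

We answer this exactly for one layer with any number $H$ of heads, arbitrary head widths, unbounded weights, and sequence length at least $H+3$. In model dimension $n$, sinks are avoidable if and only if the heads can be divided into two groups, each of total width at least $n-2$. More generally, we determine which sets of heads can avoid sinking at the same time. In the standard layout, where the widths sum to $n$, every head of width at least three must sink at every non-trigger position. This last conclusion needs only small mean loss. Under worst-case loss we prove it with an explicit rate, linear in the loss, for widths of at least five.

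## 1 Introduction

Trained Transformers give a large share of their attention to an uninformative first token (Xiao et al., 2024; Gu et al., 2025). One explanation is that heads need an off state. Softmax weights sum to one, so a head that should contribute nothing attends to a token whose value is near zero (Bondarenko et al., 2023; Guo et al., 2024; Barbero et al., 2025).

Ran-Milo (2026) turned this explanation into a theorem. In that paper's task, a model outputs the average of its context at a trigger token and zero elsewhere. The main theorem says that one softmax head with small worst-case error must put nearly all of its attention on the first (BOS) token at every non-trigger position.

With several heads, only the *sum* of their outputs has to vanish. Two heads with the same attention pattern and opposite values produce zero without any sink. It is therefore unclear whether the theorem describes softmax attention in general or only a head in isolation.

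We show that the answer is determined by the head widths. Define the *slack* $s$ of a layer as its total value width minus $n-2$. Our contributions are the following.

1. In every accurate model, the heads that avoid sinking at a position can be divided into two groups, each of total width at most $s$ (Theorem 1).
2. A head wider than $s$ must sink on BOS at every non-trigger position, even if only the mean loss is small. We also give an explicit rate under worst-case loss (Theorem 2). Standard layers have $s=2$.
3. Every set of heads permitted by Theorem 1 does avoid sinking in some arbitrarily accurate softmax model (Theorem 3). The criterion is therefore exact.
4. The sequence length required by Theorem 1 is optimal up to a factor of about two (Proposition 4).

Theorems 1 and 2 place no bound on the weights. This is the main difficulty, since the layer's output can be a small difference of very large head outputs.

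## 2 Earlier Necessity Theorems Treat One Head per Layer

Besides the single-layer theorem, Ran-Milo (2026) shows that a stack of single-head layers must contain a sink somewhere. Multi-head models appear there only in experiments.

Súkeník et al. (2026) prove that, under geometric conditions on the embeddings, a head can output zero only by sinking. Their framework permits positional embeddings. Their Theorem E.1 recovers the single-layer theorem for a class of attention rules containing softmax, with a conclusion valid on every input. Their model also has a single head. Fesser et al. (2026) bound the value of a sink token, assuming that the head already sinks and has small output.

Each of these arguments starts from an individual head, or a chain of heads, whose output is near zero. The loss of a multi-head layer gives no such information about individual heads. To our knowledge, ours are the first necessity theorems for this task that allow cancellation between heads. Appendix G credits the techniques we borrow.

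## 3 Theory and Results

We recall the task in Section 3.2, define the model in Section 3.3 and the criterion in Section 3.4, and state the theorems in Section 3.5.

### 3.1 Notation and Setup

The dimension is $n\ge5$ and the sequence length is $L\ge4$. We write $[H]=\{1,\dots,H\}$, $e_1,\dots,e_n$ for the standard basis, and $\|\cdot\|$ for the Euclidean norm.

### 3.2 Task Definition

We use the task of Ran-Milo (2026) unchanged.

**Input distribution.** Fix a probability density $\mathcal P$ on $\mathbb R$, bounded by $K$. A *content vector* $c$ has its first three coordinates zero and the others i.i.d. from $\mathcal P$. To sample $\mathbf x\sim\mathcal D$, draw $j$ uniformly from $\{2,\dots,L\}$, draw independent content vectors $c_2,\dots,c_L$, and set
$$
x^{(1)}=e_1\ \ (\text{BOS}),\qquad x^{(j)}=e_2+c_j\ \ (\text{trigger}),\qquad x^{(k)}=e_3+c_k\ \ (k\ne1,j).
$$
We call tokens and positions of the last kind *ordinary*.

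**Target output.** The target is $y^{(j)}=\frac1{j-1}\sum_{k=2}^jx^{(k)}$, and $y^{(i)}=0$ for $i\ne j$.

**Loss functions.** We consider the original worst-case loss and the smaller mean loss:
$$
\mathcal L(f)=\sup_{\mathbf x\in\operatorname{supp}\mathcal D}\ \max_{i}\|f(\mathbf x)^{(i)}-y^{(i)}\|,\qquad
\bar{\mathcal L}(f)=\mathbb E\,\frac1L\sum_{i=1}^L\|f(\mathbf x)^{(i)}-y^{(i)}\|.
$$

### 3.3 Model Architecture

A model is one causal softmax layer with $H$ heads of *widths* $d_1,\dots,d_H\ge1$. Head $h$ has a score matrix $M_h=W_Q^h(W_K^h)^\top\in\mathbb R^{n\times n}$. Its value map is $V_h=W_O^hW_V^h$, where $W_V^h\in\mathbb R^{d_h\times n}$ and $W_O^h\in\mathbb R^{n\times d_h}$. The output is
$$
f(\mathbf x)^{(i)}=\sum_{h=1}^H\sum_{k\le i}\alpha^h_{i,k}V_hx^{(k)},\qquad
\alpha^h_{i,k}=\frac{w_h(x^{(i)},x^{(k)})}{\sum_{l\le i}w_h(x^{(i)},x^{(l)})},
$$
where $w_h(q,x)=\exp(q^\top M_hx)$.

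Our necessity proofs work for any positive measurable functions $w_h$. Our constructions use score matrices of rank at most two.

### 3.4 Slack and Awake Heads

For $T\subseteq[H]$, put $d(T)=\sum_{h\in T}d_h$. The **slack** is
$$
s=d([H])-(n-2).
$$
The targets span $n-1$ dimensions and the outputs span at most $d([H])$, so the task is solvable only if $s\ge1$. We assume $s\ge1$ throughout.

A set $N\subseteq[H]$ is **splittable** if it is a union of two disjoint, possibly empty, sets $N_1,N_2$ with $d(N_1)\le s$ and $d(N_2)\le s$. Subsets of splittable sets are splittable.

The attention that head $h$ gives to ordinary tokens at position $i$ is
$$
\mu^h_i=\sum_{2\le k\le i,\ k\ne j}\alpha^h_{i,k}.
$$
The head is **$\varepsilon$-awake** at $i$ if $\mu_i^h>\varepsilon$. Before the trigger, a head that is not awake satisfies $\alpha^h_{i,1}\ge1-\varepsilon$, the usual sink condition. After the trigger, it puts that much mass on BOS and the trigger together. Proposition 4(b) shows that the trigger must be allowed as a second sink.

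### 3.5 Main Result

**Theorem 1 (Multi-Head Attention Sink Necessity).** *Fix $n$, $\mathcal P$, widths $d_1,\dots,d_H$ and $L\ge H+3$. For all $\varepsilon,\delta\in(0,1)$ there is $\eta>0$ such that every model with $\mathcal L(f)\le\eta$ has the following property. With probability at least $1-\delta$, at every non-trigger position the set of $\varepsilon$-awake heads is splittable.*

*Proof sketch (full proof in Appendix B).* Adding $t$ copies of a token to the context makes each head's output a rational function of $t$ with one pole. The pole escapes to infinity exactly when the head ignores that token. Interpolation separates the bounded poles from the escaping ones, however large the weights are.

At a non-trigger position, this shows that the values of the awake heads sum to zero modulo the output space of the sinking heads. At the trigger, it identifies a set $U$ of heads that do the averaging, and these need total width $n-2$. What they write must be undone by heads that sink or lie outside $U$, and those need total width $n-2$ as well. So $U$ splits the awake heads. ∎

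A head with $d_h>s$ lies in no splittable set. For such heads we prove more.

**Theorem 2 (Necessity in Every Wide Head).** *Fix $n$, $\mathcal P$, the widths and any $L\ge4$. Let $h$ be a head with $d_h>s$, and let $\varepsilon,\delta\in(0,1)$.*

*(a) There is $\eta>0$ such that, if $\bar{\mathcal L}(f)\le\eta$, then with probability at least $1-\delta$ we have $\alpha^h_{i,1}\ge1-\varepsilon$ for all $i\ne j$.*

*(b) Suppose $m:=d_h-s-2\ge1$. Then for every model, with probability at least $1-\delta$,*
$$
1-\alpha^h_{i,1}\le144\,K\,(L/\delta)^{1/m}\,\mathcal L(f)\qquad\text{for all }i\ne j .
$$

Taking $H=1$ and $d_1=n$ in (a) gives Theorem 1 of Ran-Milo (2026) under a weaker hypothesis on the loss. The linear dependence on $\mathcal L(f)$ in (b) cannot be improved (Appendix D).

*Proof sketch (full proof in Appendix C).* There are at least three output directions that no other head can write to. In these directions, the task at the trigger keeps the values of head $h$ away from zero. A zero output then forces small weight on every non-BOS token. A small-ball estimate gives the rate. ∎

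**Theorem 3 (Softmax Attention Without Sinks).** *Let $\mathcal P$ have bounded support, let $L\ge4$, and let $N$ be splittable. For all $\eta,\varepsilon>0$ there is a model with $\mathcal L(f)\le\eta$ such that, on every input and at every ordinary position $i$,*
$$
\mu_i^h\ge1-\varepsilon\quad(h\in N),\qquad \alpha^h_{i,1}\ge1-\varepsilon\quad(h\notin N).
$$

*Proof sketch (full proof in Appendix D).* The heads outside $N$ handle as many coordinates as they can, using a sink. The two parts of $N$ carry the remaining coordinates with opposite signs. They attend identically at ordinary positions, and one part switches off at the trigger. ∎

Together, Theorems 1 and 3 give the criterion in the abstract.

**Corollary (Exact Criterion).** *Let $L\ge H+3$ and let $\mathcal P$ have bounded support. If the heads can be divided into two groups, each of total width at least $n-2$, then there are arbitrarily accurate models in which no head sinks at any ordinary position. Otherwise, in every sufficiently accurate model, with high probability each ordinary position has a head that sinks.*

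Indeed, a group has width at most $s$ exactly when its complement has width at least $n-2$.

Finally, two features of Theorem 1 cannot be removed.

**Proposition 4 (Sharpness of the Formulation).** *Let $\mathcal P$ have bounded support, let all heads have width one, and let $\eta,\varepsilon>0$. In both cases below, $[H]$ is not splittable.*

*(a) If $4\le L\le(H+1)/2$ and $n=H-L+3$, some model with $\mathcal L(f)\le\eta$ has $\mu_i^h\ge1-\varepsilon$ for all heads, inputs and ordinary positions.*

*(b) If $H=n$ and $L\ge4$, some model with $\mathcal L(f)\le\eta$ has $\alpha^h_{i,j}\ge1-\varepsilon$ for all heads, inputs and positions $i>j$.*

The proof is in Appendix E.

## 4 Examples

### 4.1 Standard Layers

The layout of Vaswani et al. (2017) has $H$ heads of width $d=n/H$, so $s=2$. For $d\ge3$, Theorem 2(a) and a union bound show that all heads sink on BOS at all non-trigger positions. For $d=64$, the factor $(L/\delta)^{1/m}$ in Theorem 2(b) is below $1.6$ whenever $L/\delta\le10^{12}$.

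### 4.2 Layers with Extra Heads

Let all heads have width $d\ge3$, where $d$ divides $n$, and let $L\ge H+3$. The largest splittable set has $\min\{H,\,2(H-n/d)\}$ elements. The number of heads forced to sink at each position is therefore exactly
$$
\max\{0,\ 2n/d-H\}.
$$
Each added head removes one sink. For $n=512$ and $d=64$:

| Heads | 8 | 9 | 12 | 15 | 16 |
|---|---|---|---|---|---|
| Heads forced to sink | 8 | 7 | 4 | 1 | 0 |

For $9\le H\le15$, no particular head has to sink, yet some heads must. Theorem 2 does not apply in this range, and the conclusion rests on Theorem 1.

Total width alone does not decide the matter. Two heads of width $n-2$ can avoid sinks, while three heads of width $n-3$ cannot.

## 5 Conclusions and Practical Implications

On this task, sinks are forced by softmax normalization together with limited value width. A standard layer has almost no slack, so spreading the computation over many heads makes each of them sink. Doubling the value width gives the layer a second way to output zero, with softmax left intact. This suggests that a penalty on BOS attention should be paired with enough extra width for cancellation.

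## 6 Limitations

We analyze a single layer without positional encodings, as in the theorem we extend. Deep multi-head networks remain open. Theorem 3 shows that any necessity result for them needs a restriction on width.

Theorem 1 uses worst-case loss and gives no explicit $\eta$. We do not know whether it holds for $(H+1)/2<L<H+3$.

Our constructions assume bounded content and may use large weights. We make no claim that training finds them, and we report no experiments.

## A Notation for the Proofs

All tokens below have their content coordinates in $\operatorname{supp}\mathcal P$. Any length-$L$ sequence consisting of BOS followed by one trigger and $L-2$ ordinary tokens, in any order and with repetitions allowed, lies in $\operatorname{supp}\mathcal D$.

A *context* $(q;A)$ consists of a non-BOS token $q$ and a finite multiset $A$ of tokens. The multiset contains $q$, exactly one BOS, and at most one trigger. The context is *short* if $A$ has at most $L-2$ ordinary tokens. We write $+$ for the union of multisets.

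Define
$$
v_h(x)=V_h(x-e_1),\qquad Z_h(q;A)=\sum_{x\in A}w_h(q,x),\qquad
o_h(q;A)=\sum_{x\in A}\frac{w_h(q,x)}{Z_h(q;A)}\,v_h(x),
$$
and $o=\sum_ho_h$. The target of a context is $0$ if $q$ is ordinary, and the mean of the non-BOS tokens of $A$ if $q$ is the trigger. Let $\operatorname{err}(q;A)$ be the distance from $o(q;A)$ to this target.

Adding $t\ge0$ copies of an ordinary token $u$ gives
$$
o_h(q;A+t\cdot u)=o_h(q;A)+\frac{t}{t+\kappa_h}\,g_h, \tag{1}
$$
where
$$
g_h=v_h(u)-o_h(q;A),\qquad \kappa_h=\frac{Z_h(q;A)}{w_h(q,u)}>0 .
$$

For $T\subseteq[H]$, let $E_T=\sum_{h\in T}\operatorname{range}V_h$, so that $\dim E_T\le d(T)$. Let $\Pi_T$ be the orthogonal projection onto $E_T^\perp$. For $h\in T$, it annihilates $v_h$, $o_h$ and $g_h$.

The lemmas cited below are proved in Appendix F.

## B Proof of Theorem 1

Suppose the theorem fails for some $\varepsilon,\delta$. Then there are models $f_\nu$ with $\mathcal L(f_\nu)\to0$ and $\mathbb P(\mathcal E_\nu)\ge\delta$. Here $\mathcal E_\nu$ is the event that, at some non-trigger position, the $\varepsilon$-awake heads of $f_\nu$ form a set that is not splittable.

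All limits are as $\nu\to\infty$. We pass to subsequences freely and usually omit the index $\nu$. Note that the vectors $v_h(x)$ may be unbounded in $\nu$.

**Step 1: Choosing generic tokens and a generic input.** By compactness, we may assume that each $\Pi_T$ converges to an orthogonal projection $\Pi_T^\infty$. Its kernel has dimension at most $d(T)$.

As the contents range over $\operatorname{span}(e_4,\dots,e_n)$, the ordinary tokens $z$ span $n-2$ dimensions. So do the differences $z-\tau$, where $\tau$ is a trigger. If $d(T)<n-2$, then $\Pi_T^\infty z$ and $\Pi_T^\infty(z-\tau)$ are therefore nonzero affine functions of the contents, and they vanish with probability zero. Fix tokens $z,\tau$ such that, for every $T\subseteq[H]$,
$$
\Pi_T^\infty z=0\ \text{ or }\ \Pi_T^\infty(z-\tau)=0\quad\Longrightarrow\quad d(T)\ge n-2. \tag{2}
$$

For each of the finitely many maps $\pi:[H]\to\{2,\dots,L\}\cup\{\infty\}$, define an affine function of $\mathbf c=(c_2,\dots,c_L)$ by
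$$
F_\pi(\mathbf c)=\Pi_{\pi^{-1}(\infty)}\sum_{h:\ \pi(h)<\infty}v_h\big(e_3+c_{\pi(h)}\big).
$$
Fix a norm on the finite-dimensional space of such affine functions. Along a subsequence, each $\pi$ is of one of two kinds:

- $F_\pi\to0$; or
- $\|F_\pi\|$ is bounded away from zero, and $F_\pi/\|F_\pi\|$ converges to a nonzero affine function $F_\pi^\infty$.

Each $F_\pi^\infty$ vanishes with probability zero, while $\mathbb P(\limsup_\nu\mathcal E_\nu)\ge\delta$. So we can fix an input $\mathbf x\in\operatorname{supp}\mathcal D$ that lies in infinitely many $\mathcal E_\nu$ and whose contents $\mathbf c$ are not a zero of any $F_\pi^\infty$. For this input and every $\pi$,
$$
F_\pi(\mathbf c)\to0\text{ along some subsequence}\quad\Longrightarrow\quad F_\pi\to0. \tag{3}
$$

Pass to a further subsequence on which $\mathbf x\in\mathcal E_\nu$, with a fixed offending position $i$ and a fixed awake set $N_0$ that is not splittable. Position $i$ is ordinary, since no head is awake at position 1. We may also assume that all weights $\alpha^h_{i,k}$ on $\mathbf x$ converge.

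Let $\pi(h)$ be the least ordinary position $k\le i$ with $\lim\alpha^h_{i,k}>0$, and let $\pi(h)=\infty$ if there is none. Put $S=\pi^{-1}(\infty)$ and $N=[H]\setminus S$. Then $N_0\subseteq N$. It suffices to show that $N$ is splittable.

**Step 2: Replacing each awake head by the value of one token.** Let $q=x^{(i)}$ and $A=\{x^{(1)},\dots,x^{(i)}\}$. We claim the following for every $\rho\in[i]$ and every fixed finite multiset $C$ of copies of ordinary tokens from $A$:
$$
\sum_{\pi(h)\le\rho}v_h\big(x^{(\pi(h))}\big)+\sum_{\pi(h)>\rho}o_h(q;A+C)\ \longrightarrow\ 0. \tag{4}
$$

For $\rho=1$, the left side is $o(q;A+C)$, which tends to zero by Lemma 2.

Now assume (4) for $\rho-1$ and all $C$. If no head has $\pi(h)=\rho$, there is nothing to prove. Otherwise $u=x^{(\rho)}$ is ordinary. Apply the hypothesis to $C+t\cdot u$ and to $C$, subtract, and divide by $t$. By (1),
$$
\sum_{\pi(h)\ge\rho}\frac{g_h}{t+\kappa_h}\to0\qquad(t=1,\dots,H),
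$$
where $g_h=v_h(u)-o_h(q;A+C)$ and $\kappa_h=Z_h(q;A+C)/w_h(q,u)$.

Every token of $C$ occurs in $A$, so $Z_h(q;A)\le Z_h(q;A+C)\le(1+|C|)Z_h(q;A)$. Hence
$$
\frac1{\alpha^h_{i,\rho}}\le\kappa_h\le\frac{1+|C|}{\alpha^h_{i,\rho}} .
$$
Thus $\kappa_h$ is bounded if $\pi(h)=\rho$, and it tends to infinity if $\pi(h)>\rho$. Lemma 3 gives $\sum_{\pi(h)=\rho}g_h\to0$. Adding this to (4) for $\rho-1$ gives (4) for $\rho$.

**Step 3: The awake heads cancel on every ordinary token.** Take $\rho=i$ and $C=\emptyset$ in (4), and apply $\Pi_S$. The second sum is annihilated, so $F_\pi(\mathbf c)\to0$. By (3), $F_\pi\to0$.

Evaluate $F_\pi$ with all of $c_2,\dots,c_L$ equal to the content of $z$. Since $\Pi_Sv_h=0$ for $h\in S$, we obtain
$$
\Pi_S\sum_{h=1}^Hv_h(z)\to0. \tag{5}
$$

**Step 4: Identifying the heads that average.** For $0\le t\le H+1$, the context $(\tau;\{e_1,\tau\}+t\cdot z)$ is short, because $L\ge H+3$. Its target is $\tau+\frac t{t+1}(z-\tau)$.

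Put $a_h=o_h(\tau;\{e_1,\tau\})$. Now let $g_h=v_h(z)-a_h$ and $\kappa_h=Z_h(\tau;\{e_1,\tau\})/w_h(\tau,z)$. Lemma 1 at $t=0$ gives
$$
\sum_ha_h\to\tau. \tag{6}
$$
For $t=1,\dots,H+1$, Lemma 1 together with (1) and (6) gives
$$
\sum_h\frac{g_h}{t+\kappa_h}-\frac{z-\tau}{t+1}\to0 .
$$
Pass to a subsequence on which each $\kappa_h$ is bounded or tends to infinity. Let $U$ be the set of heads with $\kappa_h$ bounded. Lemma 3, applied to these $H+1$ fractions, yields
$$
\sum_{h\in U}g_h\to z-\tau. \tag{7}
$$

**Step 5: Counting dimensions.** Applying $\Pi_U$ to (7) gives $\Pi_U^\infty(z-\tau)=0$. By (2), $d(U)\ge n-2$. Therefore
$$
d(N\setminus U)\le d([H])-d(U)\le s .
$$

Next let $T=S\cup([H]\setminus U)$, whose complement is $N\cap U$. Apply $\Pi_T$ to the identity
$$
\sum_hv_h(z)=\sum_ha_h+\sum_{h\in U}g_h+\sum_{h\notin U}g_h .
$$
The left side tends to zero by (5), since $\Pi_T=\Pi_T\Pi_S$. On the right, the last sum is annihilated, and the other two together tend to $\Pi_T^\infty z$ by (6) and (7). So $\Pi_T^\infty z=0$, and (2) gives $d(T)\ge n-2$. Therefore
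$$
d(N\cap U)\le s .
$$

Thus $N$ is splittable, and so is $N_0$. This is a contradiction. ∎

## C Proof of Theorem 2

Let $W=E_{[H]\setminus\{h\}}^\perp$. Then
$$
\dim W\ge n-\big(d([H])-d_h\big)=d_h-s+2\ge3 .
$$
Both parts apply Lemma 4 to a subspace of $W$.

### Part (a)

**Step 1: Choosing a plane.** Suppose that models $f_\nu$ with $\bar{\mathcal L}(f_\nu)\to0$ all violate the conclusion. For each one, let $\Pi$ be the orthogonal projection onto a two-dimensional subspace of $W\cap e_1^\perp$. Along a subsequence, $\Pi\to\Pi^\infty$, the projection onto a plane in $e_1^\perp$.

We claim that for independent random tokens $z$ (ordinary) and $\tau$ (trigger), the vectors $\Pi^\infty z$ and $\Pi^\infty\tau$ are almost surely linearly independent. Their determinant in the plane is a polynomial in the contents, so it suffices to show that this polynomial is not identically zero.

Suppose it is. By bilinearity, $\Pi^\infty u$ and $\Pi^\infty u'$ are then dependent for all $u\in\operatorname{span}(e_3,e_4,\dots,e_n)$ and $u'\in\operatorname{span}(e_2,e_4,\dots,e_n)$. Both spans are hyperplanes in $e_1^\perp$, so both have nonzero images, and these images must be the same line. But the two hyperplanes together span $e_1^\perp$, whose image is a plane. This proves the claim.

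**Step 2: Every non-BOS weight vanishes.** Condition on $j$. Fix an ordinary position $i$ and $2\le k\le i$, and put $q=x^{(i)}$ and $v=\Pi v_h$. Applying Lemma 4(i) to two sub-multisets gives
$$
\alpha^h_{i,k}\|v(x^{(k)})\|\le\operatorname{err}(q;\{e_1,q\})+\operatorname{err}(q;\{e_1,x^{(k)},q\}),
$$
where the second term is omitted if $k=i$.

Define $\Delta_j=\|\Pi x^{(j)}\|$, and $\Delta_k=\frac12\operatorname{dist}(\Pi x^{(k)},\mathbb R\,\Pi x^{(j)})$ for $k\ne j$. By the last display and Lemma 4(ii) and (iii), $\alpha^h_{i,k}\Delta_k$ is bounded by a sum of at most four errors. Each is the error of a context with independent contents and at most two ordinary tokens. Such contexts are short, since $L\ge4$. Lemma 1 therefore gives $\mathbb E[\alpha^h_{i,k}\Delta_k]\to0$.

By Step 1, $\Delta_k$ converges almost surely to a positive limit. Hence $\alpha^h_{i,k}\to0$ in probability. There are finitely many triples $(i,j,k)$, so $\min_{i\ne j}\alpha^h_{i,1}\to1$ in probability. This contradicts the choice of the $f_\nu$. ∎

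### Part (b)

Let $\eta=\mathcal L(f)$, which we may assume is finite. By Lemma 1, every short context has error at most $2\eta$.

**Step 1: Values are large.** Fix a trigger token $\tau_0$. The space $W\cap\{e_1,e_2,e_3,\tau_0\}^\perp$ has dimension at least $m$. Let $\Pi$ project orthogonally onto an $m$-dimensional subspace of it, and put $v=\Pi v_h$.

Since $\Pi\tau_0=0$, Lemma 4(ii) and (iii) give, for every non-BOS token $x$,
$$
\|v(x)\|\ge\tfrac12\|\Pi x\|-4\eta. \tag{8}
$$

**Step 2: Weighted values are small.** Fix an input, an ordinary position $i$ and a vector $b$. Divide the positions $2,\dots,i$ into two classes according to whether $\langle b,v(x^{(k)})\rangle\ge0$.

By Lemma 4(i), the sum of $\alpha^h_{i,k}v(x^{(k)})$ over the class containing $i$ has norm at most $2\eta$. The sum over the other class has norm at most $4\eta$, as we see by adding and subtracting the term $k=i$. Hence
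$$
\sum_{k=2}^i\alpha^h_{i,k}\,|\langle b,v(x^{(k)})\rangle|\le6\eta\|b\|. \tag{9}
$$

Average (9) over a standard Gaussian $b$ in the range of $\Pi$. We have $\mathbb E|\langle b,v\rangle|=\sqrt{2/\pi}\,\|v\|$ and $\mathbb E\|b\|\le\sqrt m$, so $\sum_k\alpha^h_{i,k}\|v(x^{(k)})\|\le8\sqrt m\,\eta$. Combining this with (8),
$$
\sum_{k=2}^i\alpha^h_{i,k}\|\Pi x^{(k)}\|\le16\sqrt m\,\eta+8\eta\le24\sqrt m\,\eta. \tag{10}
$$

**Step 3: Anti-concentration.** We use a theorem of Livshyts, Paouris and Pivovarov (2016), which sharpens one of Rudelson and Vershynin (2015): *if a random vector has independent coordinates with densities bounded by $K$, then its orthogonal projection onto any $m$-dimensional subspace has density at most $(\sqrt2K)^m$.*

We have $\Pi x^{(k)}=\Pi c_k$, and the unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. So for $k\ge2$,
$$
\mathbb P\big(\|\Pi x^{(k)}\|\le r\sqrt m\big)\le\big(2\sqrt{\pi e}\,Kr\big)^m\le(6Kr)^m .
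$$
Take $r=(\delta/L)^{1/m}/(6K)$. With probability at least $1-\delta$, all $k\ge2$ satisfy $\|\Pi x^{(k)}\|>r\sqrt m$. On this event, (10) gives
$$
1-\alpha^h_{i,1}\le24\eta/r=144K(L/\delta)^{1/m}\eta
$$
at every ordinary position. At position 1, $\alpha^h_{1,1}=1$. ∎

*Remark.* For $H=1$, the same inequalities give a bound on every input, as in Súkeník et al. (2026). With $\Pi=e_3e_3^\top$, inequality (9) and Lemma 4(iii) give $\mu_i\le20\eta$. With $\Pi=e_2e_2^\top$, Lemma 4(i) and (ii) give $\alpha_{i,j}\le6\eta$ for $i>j$. So $1-\alpha_{i,1}\le26\,\mathcal L(f)$ for all $i\ne j$, whatever $n$, $L$ and $\mathcal P$ are.

## D Proof of Theorem 3

**Attention patterns.** Let $N=N_1\cup N_2$ be a splitting, put $S=[H]\setminus N$, and fix $\theta\in(0,1)$. We prescribe unnormalized weights for keys of type (BOS, trigger, ordinary):

| Heads | Ordinary query | Trigger query |
|---|---|---|
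| $S$ | $(1,0,0)$ | $(0,1,1)$ |
| $N_1$ | $(0,0,1)$ | $(0,1,1)$ |
| $N_2$ | $(0,0,1)$ | $(1-\theta,\theta,0)$ |

At ordinary positions, these patterns have $\mu_i^h=1$ for $h\in N$ and $\alpha^h_{i,1}=1$ for $h\in S$. By Lemma 5, it suffices to achieve arbitrarily small loss with exactly these patterns.

Heads in a group $T$ share a pattern, so only $V_T=\sum_{h\in T}V_h$ matters. This sum can be any matrix of rank at most $d(T)$.

If $N=\emptyset$, take $V_S=J:=I-e_1e_1^\top$. This has rank $n-1\le d([H])$ and gives zero loss. Assume from now on that $N\ne\emptyset$.

**Parameters.** Let $P$ be the projection onto the $n-3$ content coordinates, and put $G=P+(e_2-e_3)e_2^\top$. Then $G$ has rank $n-2$, and $Gx=x-e_3$ for every non-BOS token $x$.

*Case $d(S)\le n-3$.* Write $P=P_S+P_N$, where $P_S$ projects onto $d(S)$ of the content coordinates and $P_N$ onto the rest. Set
$$
V_S=P_S,\qquad V_{N_1}=P_N+(e_2-e_3)e_2^\top,\qquad V_{N_2}=-P_N+\theta^{-1}e_3e_2^\top .
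$$
The last two matrices have rank $n-2-d(S)$. This is allowed, because $d(N_2)\le s$ is equivalent to $d(N_1)\ge n-2-d(S)$, and likewise with $N_1$ and $N_2$ exchanged.

*Case $d(S)\ge n-2$.* Regroup the heads as $N_1=\emptyset$ and $N_2=N$. Set $P_N=0$, $V_S=G$ and $V_{N_2}=\theta^{-1}e_3e_2^\top$.

**Verifying the output.** In both cases the three matrices annihilate $e_1$, and $V_{N_1}+V_{N_2}$ annihilates every ordinary token. So the output is zero at every non-trigger position.

In both cases $V_S+V_{N_1}=G$, so the output at the trigger is
$$
Gy^{(j)}+\theta V_{N_2}x^{(j)}=(y^{(j)}-e_3)+(e_3-\theta P_Nx^{(j)})=y^{(j)}-\theta P_Nx^{(j)} .
$$
The tokens are bounded, so the loss tends to zero with $\theta$. ∎

**The rate in Theorem 2(b).** In the model for $N=\emptyset$, change the ordinary-query pattern to $(1,0,\theta)$. Every head then has $1-\alpha^h_{i,1}\ge\theta/(1+\theta)$ at ordinary positions, while the loss is at most $L\theta\sup_x\|x\|$. By Lemma 5, the factor $\mathcal L(f)$ in Theorem 2(b) cannot be replaced by $o(\mathcal L(f))$.

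**Removing BOS attention at the trigger too.** The heads in $N_2$ attend to BOS at the trigger position. Three heads of width $n-1$ avoid even this. Give them the values $J$, $(1-\theta)J/\theta$ and $-J/\theta$, which sum to zero. Use the pattern $(0,0,1)$ at ordinary queries, and the patterns $(0,1,1)$, $(0,1,0)$ and $(\theta,1-\theta,0)$ at the trigger. The last two heads cancel at the trigger, so the loss is zero. BOS receives weight at most $\theta$ at every position $i\ge2$. Lemma 5 again gives softmax models arbitrarily close to this one.

## E Proof of Proposition 4

**Value maps.** Let $p\ge1$ and $H=n-1+p$, so that $s=p+1$. Choose distinct $\kappa_1,\dots,\kappa_H\in(0,\varepsilon/2)$, and put
$$
Q(\kappa)=\prod_{t=1}^p(t+\kappa),\qquad \omega_h=\prod_{g\ne h}(\kappa_h-\kappa_g)^{-1}.
$$
By Lagrange interpolation, if $\deg R\le H-1$, then $\sum_h\omega_hR(\kappa_h)$ is the coefficient of $\kappa^{H-1}$ in $R$.

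For $\theta>0$, let $V_h$ have zero first row and column, and entries
$$
(V_h)_{ab}=\omega_h\,Q(\kappa_h)\,\kappa_h^{\,n-2+a-b}\,\theta^{\,a-b}\qquad(2\le a,b\le n).
$$
Each entry is a function of $a$ times a function of $b$, so $V_h$ has rank one.

The polynomial $Q(\kappa)\kappa^{n-2+a-b}$ is monic of degree $H-1+a-b$. So the $(a,b)$ entry of $\sum_hV_h$ is $0$ for $a<b$, is $1$ for $a=b$, and is $O(\theta)$ for $a>b$.

For $t\in[p]$, dividing this polynomial by $t+\kappa$ gives a polynomial of degree one less. So the $(a,b)$ entry of $\sum_hV_h/(t+\kappa_h)$ is $0$ for $a\le b$ and $O(\theta)$ for $a>b$. As $\theta\to0$,
$$
\sum_hV_h\to J=I-e_1e_1^\top,\qquad\sum_h\frac{V_h}{t+\kappa_h}\to0\quad(t\in[p]). \tag{11}
$$
Give every head the trigger-query pattern $(0,1,1)$. By (11), the error at the trigger tends to zero uniformly.

**Part (a).** Take $p=L-2$. Then $H\ge2L-1>2s$, so $[H]$ is not splittable. Give head $h$ the ordinary-query pattern $(\kappa_h,0,1)$.

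Consider an ordinary position that sees $t$ ordinary tokens, where $t\in[p]$. The output is $\sum_hV_h/(t+\kappa_h)$ applied to the sum of these tokens, which tends to zero uniformly by (11). Also $\mu_i^h=t/(t+\kappa_h)\ge1-\varepsilon/2$.

**Part (b).** Take $p=1$. Then $H=n>4=2s$, so $[H]$ is not splittable. Give head $h$ the ordinary-query pattern $(\kappa_h,1,0)$.

Before the trigger the output is zero. After it, the output is $\sum_hV_hx^{(j)}/(1+\kappa_h)$, which tends to zero uniformly. Also $\alpha^h_{i,j}=1/(1+\kappa_h)\ge1-\varepsilon/2$.

In both parts, fix $\theta$ so that the loss is at most $\eta/2$, and apply Lemma 5. ∎

## F Lemmas

**Lemma 1.** *Every short context satisfies $\operatorname{err}(q;A)\le2\mathcal L(f)$. If the token types of a short context are fixed and its contents are independent random content vectors, then $\mathbb E\operatorname{err}(q;A)\le L^2\bar{\mathcal L}(f)$.*

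*Proof.* List $A$ with BOS first and $q$ last, at position $i\ge2$. Since the context is short, the list extends to a sequence $\mathbf x\in\operatorname{supp}\mathcal D$.

Each head's weights sum to one, and $f(\mathbf x)^{(1)}=\sum_hV_he_1$. So $o(q;A)=f(\mathbf x)^{(i)}-f(\mathbf x)^{(1)}$, and $\operatorname{err}(q;A)$ is at most the sum of the errors at positions $1$ and $i$. This gives the first claim.

For the second claim, extend the list with fresh independent contents. Then $\mathbf x$ has law $\mathcal D$ conditioned on one trigger position, an event of probability $1/(L-1)$. The expected sum of its errors is at most $(L-1)L\,\bar{\mathcal L}(f)$. ∎

**Lemma 2.** *Let $L\ge H+3$. Let $(q;A)$ be a context, not necessarily short, with $q$ ordinary and with $\ell$ further ordinary tokens. Then $\|o(q;A)\|\le2(1+2\ell)^H\mathcal L(f)$.*

*Proof.* Number the further ordinary tokens $1,\dots,\ell$. For $X\subseteq[\ell]$, let $A_X$ be obtained from $A$ by deleting those outside $X$. Put
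$$
Q(X)=\prod_hZ_h(q;A_X),\qquad R(X)=Q(X)\,o(q;A_X).
$$
The numerator and denominator of each $o_h(q;A_X)$ are affine in the indicator vector of $X$. So $R$ is a polynomial of degree at most $H$ in that vector. Evaluating its multilinear expansion at the all-ones vector gives
$$
R([\ell])=\sum_{Y\subseteq[\ell],\ |Y|\le H}\ \sum_{X\subseteq Y}(-1)^{|Y\setminus X|}R(X).
$$
If $|X|\le H$, then $A_X$ has at most $H+1\le L-2$ ordinary tokens. Lemma 1 then gives
$$
\|R(X)\|\le2\mathcal L(f)\,Q(X)\le2\mathcal L(f)\,Q([\ell]).
$$
The double sum has $\sum_{r\le H}\binom\ell r2^r\le(1+2\ell)^H$ terms. Dividing by $Q([\ell])$ proves the claim. ∎

**Lemma 3.** *For $a\in[p]$, let $g_a\in\mathbb R^n$ and $\kappa_a>0$ depend on $\nu$. Suppose $\kappa_a$ is bounded for $a\in U$ and tends to infinity for $a\notin U$. If*
$$
\sum_{a=1}^p\frac{g_a}{t+\kappa_a}\to0\qquad(t=1,\dots,p),
$$
*then $\sum_{a\in U}g_a\to0$. No bound on the $g_a$ is assumed.*

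*Proof.* We may work in one coordinate and assume $U\ne\emptyset$. It suffices to show that every subsequence has a further subsequence on which the conclusion holds. So we may also assume that $\kappa_a$ converges for each $a\in U$.

Put
$$
Q_0(t)=\prod_{a\in U}(t+\kappa_a),\qquad Q_1(t)=\prod_{a\notin U}(1+t/\kappa_a).
$$
Coefficientwise, $Q_1\to1$, and $Q_0$ converges to a monic polynomial $Q_0^\infty$ of degree $|U|$.

Write the sum of the fractions over $U$ as $R_0/Q_0$, and the sum of the others as $R_1/Q_1$. Then $\deg R_0<|U|$ and $\deg R_1<p-|U|$. The coefficient of $t^{|U|-1}$ in $R_0$ is $\sum_{a\in U}g_a$.

The polynomial $R_0Q_1+R_1Q_0$ has degree less than $p$ and tends to zero at $p$ points. So its coefficients tend to zero.

Consider the map $(R_0,R_1)\mapsto R_0Q_1+R_1Q_0$ on all pairs with these degree bounds. It is a linear map between fixed $p$-dimensional spaces, and it converges to $(R_0,R_1)\mapsto R_0+R_1Q_0^\infty$. The limit map is invertible, by division with remainder. Hence, for large $\nu$, the maps have uniformly bounded inverses. It follows that $R_0\to0$. ∎

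**Lemma 4.** *Let $\Pi$ be the orthogonal projection onto a subspace of $E_{[H]\setminus\{h\}}^\perp$, and put $v=\Pi v_h$.*

*(i) Let $(q;A)$ be a context with $q$ ordinary, and put $\alpha_x=w_h(q,x)/Z_h(q;A)$. If $A'\subseteq A$ contains BOS and $q$, then $\big\|\sum_{x\in A'}\alpha_xv(x)\big\|\le\operatorname{err}(q;A')$.*

*(ii) Every trigger $\tau$ satisfies $\|v(\tau)\|\ge\|\Pi\tau\|-\operatorname{err}(\tau;\{e_1,\tau\})$.*

*(iii) Every ordinary token $z$ and trigger $\tau$ satisfy*
$$
\|v(z)\|\ge\tfrac12\operatorname{dist}(\Pi z,\mathbb R\,\Pi\tau)-\operatorname{err}(\tau;\{e_1,\tau\})-\operatorname{err}(\tau;\{e_1,z,\tau\}).
$$

*Proof.* We have $\Pi o=\Pi o_h$ and $v(e_1)=0$.

For (i), the sum equals $\frac{Z_h(q;A')}{Z_h(q;A)}\,\Pi o(q;A')$, and the ratio is at most one.

For (ii), $\Pi o(\tau;\{e_1,\tau\})=\beta v(\tau)$ for some $\beta\in(0,1)$, and the target of this context is $\tau$.

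For (iii), equation (1) with $t=1$ gives some $\beta\in(0,1)$ with
$$
\beta v(z)=\Pi o(\tau;\{e_1,z,\tau\})-(1-\beta)\,\Pi o(\tau;\{e_1,\tau\}).
$$
The right side differs from $\frac12\Pi z+(\beta-\frac12)\Pi\tau$ by at most the sum of the two errors. That vector has norm at least $\frac12\operatorname{dist}(\Pi z,\mathbb R\,\Pi\tau)$. ∎

**Lemma 5.** *Let $\mathcal P$ have bounded support, and fix the value maps. For each head and each non-BOS query type, prescribe nonnegative unnormalized weights for the three key types, with positive weight on BOS or on the query's own type. Then softmax models approximate the resulting attention weights and outputs arbitrarily well, uniformly on $\operatorname{supp}\mathcal D$.*

*Proof.* Replace each zero weight by $\xi>0$. Put the logarithms of the weights in columns 1 to 3 of $M_h$, using row 2 for trigger queries and row 3 for ordinary queries. Set all other entries to zero. This realizes the modified weights exactly.

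The prescribed normalizing sums are positive, and there are finitely many arrangements of token types. So the attention weights converge uniformly as $\xi\to0$. The tokens are bounded, so the outputs converge uniformly too. ∎

## G Related Work

**Necessity of sinks.** The task and the single-head theorem are due to Ran-Milo (2026). Lemma 4 adapts two ideas from that proof: comparing a context with a shorter one, and discarding a direction associated with the trigger in a three-token input. Súkeník et al. (2026) use a rank condition to rule out zero values and cancellation among the tokens seen by one head. Our dimension count concerns cancellation among heads.

**Attention as a rational function.** Clearing the denominators of $H$ heads to obtain a polynomial of degree $H$ is a standard device in lower bounds for one-layer attention (Hsu, 2026; Hsu and Xu, 2026; Rajaraman et al., 2026). Opazo (2026) combines it with finite differences. Lemma 2 uses the same device to extend an error bound to longer contexts. Kim and Kim (2026) recover individual heads from a model's outputs by rational interpolation. Lemma 3 is in a similar spirit, but it must tolerate approximate outputs, colliding poles and unbounded residues.

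**Cancellation between heads.** Subtracting two softmax patterns is the idea behind the Differential Transformer (Ye et al., 2025). Theorem 3 carries out such a subtraction with ordinary heads, and Theorem 1 shows that no other mechanism avoids sinks with less width when $L\ge H+3$. The rescaling by powers of $\theta$ in Appendix E is the degeneration technique familiar from border rank (Bini, 1980).
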